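# Spectrum-by-spectrum sample complexity of the unsupervised Fukunaga-Koontz transform for whitened Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Camargo et al. showed that L1-norm minimization yields the Fukunaga-Koontz transform (FKT) without labels. We determine how many samples any unsupervised method needs for this task. The model has two zero-mean Gaussian classes in dimension $p$, with fixed known priors, exact whitening, and class covariance eigenvalues in $[0.1,1.9]$. For each spectrum of the covariance difference, and each operator-norm tolerance below a fixed fraction of its spread, we prove a lower bound that one adaptive estimator matches up to a constant. The estimator uses exhaustive search. When the leading eigenvalue is at least twice as large in modulus as the others, L1-norm minimization can need order $p$ times the optimal number of samples, and never more. In some such cases the optimal method does as well as a supervised one, up to a constant.

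*Keywords:* Fukunaga-Koontz transform, common spatial patterns, L1-PCA, Gaussian mixtures, minimax lower bounds

## 1. Introduction

The Fukunaga-Koontz transform [2] separates two classes with a common mean by finding directions along which their variances differ. Its usual computation requires labels. For Gaussian classes, however, the same directions can be obtained from the unlabeled mixture, through the kurtosis [3] or by minimizing the L1-norm of whitened projections [1]. The guarantee in [1] concerns the population criterion. It leaves open how many samples are needed, and whether another criterion could use fewer.

Such questions have mostly been answered for classes that differ in their means. The asymptotic efficiency of unsupervised projection pursuit is computed in [4]. For a symmetric location mixture with mean vectors of norm $s\lesssim1$, the minimax error from $N$ samples is of order $\min\{s,\sqrt{p/N}/s\}$ [5]. Sharp results also cover high-dimensional clustering, low-rank means and an unknown common covariance [6–8]. Recently, Bui [9] obtained dimension-sharp worst-case rates for the last model, leaving unequal covariances aside. Mixtures with unequal covariances can be learned or detected through moments [10–12]. To our knowledge, no earlier result gives their sample complexity as a function of the spectrum of the covariance difference.

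Our contribution is to find this function, up to constants, for the model of [1] with class covariance eigenvalues in $[0.1,1.9]$. It depends on the whole spectrum. Directions that discriminate weakly still carry information about the hidden labels, and this information helps to estimate the strong directions. It can be used only once the sample is large enough to learn it. The main difficulty is to prove that it is useless before that point.

We then measure the L1 criterion against this limit. For a well-separated leading eigenvalue, its sample complexity ignores the rest of the spectrum, which costs a factor of up to order $p$. In fixed dimension, the joint criterion of [1] also loses an unbounded factor when two eigenvalues approach each other.

Section 2 fixes the model and Section 3 treats labeled data. Section 4 states the main result, and Section 5 describes the estimator. Section 6 assesses L1-norm minimization, and Section 7 concludes. The longer proofs are in the Appendices.

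## 2. Preliminaries: Notation and basic hypotheses

We write $\dagger$ for transposition, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. The priors $\pi_1,\pi_2>0$ are fixed and known. Positive constants $c,C,c_0,\dots$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on the priors.

Let $p\ge2$. The classes are $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ in $\mathbb R^p$, whitened as in [1], so that $\pi_1\Sigma_1+\pi_2\Sigma_2=I$. Encode the label by $\xi=\sqrt{\pi_2/\pi_1}$ for the first class and $\xi=-\sqrt{\pi_1/\pi_2}$ for the second. Then $\mathrm E\xi=0$, $\mathrm E\xi^2=1$, and

$$X\mid\xi\sim\mathcal N(0,I+\xi\Delta),\qquad \Delta=\sqrt{\pi_1\pi_2}\,(\Sigma_1-\Sigma_2).\tag{1}$$

We observe independent copies $x_1,\dots,x_N$ of $X$. The spectrum $\delta$ of $\Delta$ is ordered so that $|\delta_1|\ge\dots\ge|\delta_p|$. Put

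$$\varepsilon=|\delta_1|,\qquad \omega=\max_i\delta_i-\min_i\delta_i\le2\varepsilon .$$

Throughout, we assume that $\omega>0$ and that the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[0.1,1.9]$. The latter means that $|\xi|\varepsilon\le0.9$ for both labels.

We say that a method has **sample complexity of order $n$** at $\delta$ if two conditions hold:

- for $N\ge Cn$, it succeeds with probability at least $3/4$ for every $\Delta$ with spectrum $\delta$;
- for $N\le cn$, it succeeds with probability at most $1/4$ for some such $\Delta$.

The *optimal* sample complexity is of order $n$ if some method satisfies the first condition and every method, even one that knows $\delta$, satisfies the second.

## 3. The Fukunaga-Koontz transform with labels

The FKT directions are the eigenvectors of $\Delta$. They are unchanged if $\Delta$ is replaced by $-\Delta$, so we use the loss

$$\ell(\hat\Delta,\Delta)=\min\{\|\hat\Delta-\Delta\|,\|\hat\Delta+\Delta\|\}.$$

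It controls all eigenvalues, and it controls each eigenvector in proportion to the inverse of its eigengap.

With labels, $N^{-1}\sum_i\xi_i(x_ix_i^\dagger-I)$ is unbiased for $\Delta$. Bernstein's inequality on a net of the sphere bounds its error by $C\sqrt{p/N}$, with probability $3/4$, when $N\ge p$. Appendix B contains the converse, which gives the following standard benchmark.

**Property 1.** *For $0<\tau\le c_0\omega$, the optimal sample complexity of achieving $\ell\le\tau$ with labels is of order $p/\tau^2$.*

## 4. Main contribution: The sample complexity without labels

Define

$$S_0=\frac{(\operatorname{tr}\Delta)^2}{p},\qquad S_k=\sum_{i\le k}\delta_i^2\quad(1\le k\le p).$$

Let $s_k=\min\{1,S_k\}$ for $0\le k<p$, and let $s_p=S_p$. Our bound is

$$\boxed{\;n(\delta,\tau)=\frac p{\tau^2}+\min_{0\le k\le p}\left[\frac{p}{\tau^2s_k}+\frac{kp}{s_k^2}\right]\;}\tag{2}$$

where a bracket with $s_k=0$ is infinite.

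Each $k$ represents a quadratic statistic that can stand in for the label. For $k=0$ it is $\|x\|^2$, and for $k\ge1$ it uses the $k$ strongest directions. The term $kp/s_k^2$ is the cost of learning the statistic. The term $p/(\tau^2s_k)$ is the cost of using it in place of the label.

A Fisher information bound with all other directions known would miss the learning cost. We therefore average those directions out. Fix an eigenvalue $\delta_*$. Draw $v$ uniformly from the unit sphere, set $\Delta v=\delta_*v$, and give the remaining eigenvalues a uniformly random eigenbasis of $v^\perp$. Let $F_v$ be the density of the sample given only $v$, and define

$$\mathcal I=\mathrm E\|\nabla_v\log F_v\|^2,$$

with the gradient taken on the sphere.

**Lemma 1.** *Let $0<\tau\le2c_0\varepsilon$ and $0<\theta\le c$. If $N\le\theta\,n(\delta,\tau)$, then*

$$\mathcal I\le C\theta\,p^2\omega^2/\tau^2.\tag{3}$$

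*For labeled samples, (3) holds when $N\le\theta p/\tau^2$.*

This leads to the main result.

**Theorem 1.** *Under the hypotheses of Section 2, for every spectrum $\delta$ and every $0<\tau\le c_0\omega$, the optimal sample complexity of achieving $\ell\le\tau$ without labels is of order $n(\delta,\tau)$. It is attained by an estimator that depends on neither $\delta$ nor $\tau$.*

Appendices A and B prove the lemma and the lower bound, and Appendix C proves the upper bound. The lower bound adapts the integration by parts behind the van Trees inequality [13] and the second-moment method, used for related models in [14]. A reflection symmetry joins the two, by reducing the information in the averaged model to that of one observation.

## 5. Algorithm

### 5.1. Fourth-order statistics

For symmetric $A$, put $Q_A(x)=x^\dagger Ax-\operatorname{tr}A$. Conditioning on $\xi$ in (1) gives

$$\kappa_\Delta(A,B):=\mathrm E[Q_AQ_B]-2\langle A,B\rangle=\langle A,\Delta\rangle\langle B,\Delta\rangle+2\operatorname{tr}(A\Delta B\Delta).\tag{4}$$

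If $\|A\|_F=1$, Gaussian moment bounds give $(\mathrm EQ_A^4)^{1/4}\le C(1+|\langle A,\Delta\rangle|)$.

Consider at most $e^b$ fixed pairs of symmetric matrices of unit Frobenius norm, and $m$ samples, with $1\le b\le cm$. Estimate (4) by the median of the averages over $\lceil Cb\rceil$ blocks [15]. By Chebyshev's and Hoeffding's inequalities, with probability at least $0.99$ all pairs satisfy

$$|\hat\kappa(A,B)-\kappa_\Delta(A,B)|\le C_*(1+|\langle A,\Delta\rangle|)(1+|\langle B,\Delta\rangle|)\sqrt{b/m}.\tag{5}$$

### 5.2. The estimator

Split the sample into three batches of size $m=\lfloor N/3\rfloor$. Let $c_1$ be a sufficiently small constant.

1. **Form lists of matrices of unit Frobenius norm.**
   - Let $\mathcal L_0=\{I/\sqrt p\}$.
   - For $1\le k\le p$, let $\mathcal L_k$ be a Frobenius $1/4$-net within the symmetric matrices of unit Frobenius norm and rank at most $k$. One can take $\log|\mathcal L_k|\le Ckp$ [17, Lemma 3.1].
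   - With $r=\lfloor c_1m\rfloor$ points of the first batch, let $\mathcal L_*$ contain the normalizations of all nonzero sums $\sum_{i\le r}\pm(x_ix_i^\dagger-I)$.
2. **Select.** From each list of cardinality at most $e^{c_1m}$, keep a maximizer of $\hat\kappa(A,A)$, computed on the second batch.
3. **Fit.** Let $\mathcal A$ contain the kept matrices and the matrices $uu^\dagger$, for $u$ in a $1/4$-net of the sphere with at most $9^p$ points. On the third batch, compute $\hat\kappa$ on $\mathcal A\times\mathcal A$, with $b=Cp$. Return a symmetric matrix of operator norm at most one that satisfies all the inequalities (5) in place of $\Delta$. Return zero if there is none, or if $m$ is too small for this step.

Fitting median-of-means estimates on a net of directions is also the method of [9]. The additional ingredient here is the set of learned matrices. The list $\mathcal L_*$ is a form of sample compression [16]. The procedure is an exhaustive search and is not proposed as a practical algorithm.

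## 6. Assessment of L1-norm minimization

### 6.1. The leading direction

Let $\hat w$ be any measurable choice of global minimizer, over the unit sphere, of the criterion of [1],

$$\hat D(w)=\frac1N\sum_{i=1}^N|w^\dagger x_i|.$$

**Theorem 2.** *Assume in addition that $|\delta_2|\le\varepsilon/2$, and let $v$ be the eigenvector of $\delta_1$. For $0<\alpha\le c_0$, call an estimate successful if the sine of its angle with $v$ is at most $\alpha$. The sample complexities have the following orders.*

| Method | Order |
|---|---|
| Optimal, with labels | $p/(\alpha^2\varepsilon^2)$ |
| Optimal, without labels | $n(\delta,\alpha\varepsilon)$ |
| L1-norm minimizer $\hat w$ | $p/(\alpha^2\varepsilon^4)$ |

The proof is in Appendix D. The last row has the order of the bracket $k=1$ in (2).

Since $s_k\le S_p$ for all $k$, the ratio of the last two rows is at most

$$C\min\{1,S_p\}/\varepsilon^2\le Cp.$$

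For each spectrum, the ratio has order exactly $\min\{1,S_p\}/\varepsilon^2$ once $\alpha$ is small enough, as the bracket $k=p$ shows. In particular, L1-norm minimization is optimal up to a constant if $\varepsilon$ is bounded below or if $S_p=O(\varepsilon^2)$.

### 6.2. An example attaining the factor $p$

Let $p$ be odd and $\delta=(\varepsilon,t,-t,\dots,t,-t)$, with $0<t\le\varepsilon/2$. For $\tau\le\varepsilon$,

$$n(\delta,\tau)\asymp\frac p{\tau^2}+\min\left\{\frac p{\tau^2\varepsilon^2},\ \frac1{\tau^2t^2}+\frac1{t^4}\right\}.\tag{6}$$

The upper bound follows from $k=1$ and $k=p$. For the lower bound, a bracket with $S_k\le2\varepsilon^2$ is at least $p/(2\tau^2\varepsilon^2)$. Every other bracket has $s_k\le2kt^2$, so it is at least $1/(2\tau^2t^2)+1/(4t^4)$.

Take $p$ large, $\varepsilon=p^{-1/2}$ and $t=p^{-a}/2$ with $a\ge1/2$. For fixed $\alpha$, the three rows of Theorem 2 become

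$$p^2,\qquad p^{\min\{4a,3\}},\qquad p^3.$$

At $a=1/2$, missing labels cost only a constant, whereas L1-norm minimization loses a factor of order $p$. For $1/2<a<3/4$, the weak eigenvalues are far below the tolerance $\alpha\varepsilon$, yet they still lower the exponent.

### 6.3. Joint minimization

The algorithm of [1] seeks an orthogonal matrix minimizing $\sum_i\hat D(w_i)$.

**Proposition 1.** *Fix $p$ and a matrix $\Delta$ with distinct eigenvalues and eigenvectors $v_i$. Order and sign the columns $\hat w_i$ of a global minimizer to match the $v_i$. For $i\ne j$, as $N\to\infty$, the variable $\sqrt N\,v_j^\dagger\hat w_i$ converges in law to a centered Gaussian with standard deviation of order $(\delta_i-\delta_j)^{-2}$.*

For example, take equal priors and $\delta=(1/2,g,-g)$, with $g$ small. The joint criterion has angular error of order $1/(g^2\sqrt N)$ on the last two directions. By Theorem 1, error $O(1/(g\sqrt N))$ is attainable without labels, with probability $3/4$, for large $N$. Thus the loss of the joint criterion is unbounded even in dimension three.

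## 7. Conclusions

In the whitened Gaussian model of Section 2, formula (2) gives the sample complexity of the unsupervised FKT at each spectrum. For a well-separated leading direction, the largest possible improvement over L1-norm minimization is a factor of order $p$, and it is attained. Our upper bound assumes exact whitening and unrestricted computation. It remains open whether estimated whitening changes (2), and for which spectra (2) can be attained in polynomial time.

## Appendix A. Proof of Lemma 1

By rotation invariance we may fix $v$. Write $n=n(\delta,\tau)$ and $q=p/(\tau^2n)\le1$. For unlabeled data, it suffices to prove

$$\mathcal I\le CNp\,\omega^2q.\tag{A.1}$$

### A.1. Reduction to one observation

For a unit vector $h\perp v$, put $\Omega=hv^\dagger-vh^\dagger$. Rotate $\Delta$ by $e^{t\Omega}$. At $t=0$, the derivative of the log-density of $x_i$ given $(\xi_i,\Delta)$ is $h^\dagger\sigma_i$, where

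$$\sigma_i=(v^\dagger x_i)\left[(I+\xi_i\Delta)^{-1}-(1+\xi_i\delta_*)^{-1}I\right]x_i .$$

The matrix in brackets annihilates $v$ and has norm at most $C\omega$. Hence $\mathrm E\|\sigma_i\|^4\le Cp^2\omega^4$. Moreover,

$$\nabla_v\log F_v=\sum_i\bar\sigma_i,\qquad\bar\sigma_i=\mathrm E[\sigma_i\mid x_1,\dots,x_N].$$

Reflect the single observation $x_i$ in the hyperplane $v^\perp$. This preserves the joint law of $\Delta$, the labels and the data. It changes the sign of $\bar\sigma_i$ and fixes $\bar\sigma_j$ for $j\ne i$. The cross terms therefore vanish, and

$$\mathcal I=N\,\mathrm E\|\bar\sigma_1\|^2\le CNp\,\omega^2.\tag{A.2}$$

The same argument applies when we also condition on the labels. This proves the labeled claim, and it proves (A.1) when $q>1/8$.

Assume from now on that $q\le1/8$. Every bracket in (2) is then at least $n/2$, so

$$s_k\le\max\{4q,\,2\sqrt{kp/n}\}\qquad(0\le k\le p).\tag{A.3}$$

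Use the cases $k=0,1$, together with $p/n=\tau^2q$ and $\tau\le\varepsilon/2$. They give

$$S_0\le4q,\qquad\varepsilon^2\le4q,\qquad p/n\le q^2.\tag{A.4}$$

### A.2. Overlap of two prior draws

For two matrices $\Delta,\Delta'$, set

$$z=\operatorname{tr}(\Delta\Delta'),\qquad y=\operatorname{tr}(\Delta^2\Delta'^2),\qquad V=y+\min\{z^2,|z|\}.$$

Let $\mathrm P_0$ be the law of two independent prior draws with the same $v$. We claim that

$$\mathrm P_0(V>t)\le4e^{-c_2nt}\qquad\text{for }t\ge C_2q^2.\tag{A.5}$$

If $S_p\le16q$, then $V\le512q^2$ and the claim is immediate. Otherwise $p\ge5$ by (A.4), and $S_p^2\le4p^2/n$ by (A.3).

We use the following inequality. For Haar-distributed $W\in SO(d)$, $d\ge3$, and symmetric $B$,

$$\mathrm P\left(\left|\operatorname{tr}(BWBW^\dagger)-\frac{(\operatorname{tr}B)^2}d\right|>t\right)\le2\exp\left[-c\min\left\{\frac{d^2t^2}{\|B\|_F^4},\frac{dt}{\|B\|^2}\right\}\right].\tag{A.6}$$

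This is Adamczak's Hanson-Wright inequality [18, Theorem 2.3] for the vector $\operatorname{vec}W$ and the matrix $B\otimes B$. Its hypothesis holds because $W$ has mean zero and $1$-Lipschitz functions of $W$ have sub-Gaussian concentration with constant $C/\sqrt d$ [19, Theorem 5.17].

Fix $u\ge4q$, and put

$$\bar u=\min\{u,1/2\},\qquad k=\min\{p,\lfloor n\bar u^2/(4p)\rfloor\}.$$

By (A.3) and (A.4), $k\ge4$ and $S_k\le\bar u$. Let $B$ be the diagonal matrix of the eigenvalues on $v^\perp$. Write $B=B_1+B_2$, where $B_1$ retains those with index at most $k$. Either $B_2=0$, or $k<p$ and $\|B_2\|^2\le S_k/k$. In both cases,

$$\|B_2\|^2\le\min\{\bar u,\ 8p/(n\bar u)\},\qquad\|B_2\|_F^4\le4p^2/n.\tag{A.7}$$

In law, $z=\delta_*^2+\operatorname{tr}(BWBW^\dagger)$ with $W$ Haar on $SO(p-1)$, and jointly $y=\delta_*^4+\operatorname{tr}(B^2WB^2W^\dagger)$.

Expand $z$ using $B=B_1+B_2$. The term involving only $B_1$ is at most $S_k$ in modulus. So is each cross term, since $\sum_{i\le k}|\delta_i|\,\|B_2\|\le S_k$. Also,

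$$|\operatorname{tr}B_2|\le\sqrt{pS_0}+\sqrt{kS_k}+\varepsilon\le3\sqrt{p\bar u}.$$

Applying (A.6) to $B_2$ with $t=u$, and using (A.7), we obtain $|z|\le Cu$ except with probability $2e^{-cnu\bar u}$.

In the expansion of $y$, each term involving $B_1$ is at most $\varepsilon^2S_k\le\bar u^2$. The remaining random term has mean at most $S_p^2/(p-1)\le8q^2\le\bar u^2$. Apply (A.6) to $B_2^2$ with $t=u\bar u$. Since $\|B_2\|^2\le\bar u$, both exponents are at least as large as before. Thus $y\le Cu\bar u$ except with probability $2e^{-cnu\bar u}$.

Outside these two events, $V\le Cu\bar u$. As $u\bar u$ ranges over $[16q^2,\infty)$, (A.5) follows.

### A.3. Overlap of two posterior draws

Let $f_\Delta$ be the mixture density and $\varphi$ the standard Gaussian density. Let $\zeta=\xi\xi'$ be the product of two independent labels. Gaussian integration gives

$$G(\Delta,\Delta'):=\int\frac{f_\Delta f_{\Delta'}}\varphi=\mathrm E_\zeta e^{L},\qquad L=-\tfrac12\log\det(I-\zeta\Delta\Delta')=\sum_{j\ge1}\frac{\zeta^j\operatorname{tr}[(\Delta\Delta')^j]}{2j}.$$

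The integrals converge because the covariance eigenvalues are at most $1.9$. Since $|\zeta|\varepsilon^2\le0.81$ and $y=\|\Delta\Delta'\|_F^2$, we have $L=\zeta z/2+O(y)$. Hence $|L|\le C(\sqrt V+V)$ and $|\mathrm E_\zeta L|\le CV$. Treating $V\le1$ and $V>1$ separately, and using $\mathrm E\zeta=0$, we get

$$G\le e^{CV},\qquad|\mathrm E_\zeta[\zeta e^L]|\le C\sqrt V\,e^{CV}.\tag{A.8}$$

Let $\mu$ be the posterior of $\Delta$ given $x_2,\dots,x_N$, and draw $\Delta,\Delta'$ independently from $\mu$. Put

$$\Lambda_\Delta=\prod_{i\ge2}\frac{f_\Delta(x_i)}{\varphi(x_i)},\qquad\Lambda=\mathrm E_0\Lambda_\Delta,\qquad\Gamma=\mathrm E_0[\Lambda_\Delta\Lambda_{\Delta'}1_{V>t}].$$

Write $\mathrm E_\varphi$ for expectation over standard Gaussian data. Since $\Gamma\le\Lambda^2$,

$$\mathrm P(V>t)=\mathrm E_\varphi[\Gamma/\Lambda]\le\mathrm E_\varphi\sqrt\Gamma\le\left(\mathrm E_0[G^{N-1}1_{V>t}]\right)^{1/2}.$$

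For $N\le\theta n$ with $\theta$ small, (A.5) and (A.8) bound the right side by $3e^{-c_2nt/4}$ whenever $t\ge C_2q^2$. Now $1/n\le q^2$, and $n\ge p/\tau^2$ is large when $c_0$ is small. Integrating the tail, for the finitely many constants $C'$ needed below, gives

$$\mathrm E[Ve^{C'V}]\le Cq^2,\qquad\mathrm E[\sqrt V e^{C'V}]\le Cq,\qquad\mathrm Ee^{C'V}\le C.\tag{A.9}$$

### A.4. The information in one observation

Define $g_\Delta(x)\in v^\perp$ so that $h^\dagger g_\Delta$ is the derivative of $f_\Delta$ under the rotation of A.1. Put $f=\int f_\Delta\,d\mu$ and $g=\int g_\Delta\,d\mu$. Given $x_2,\dots,x_N$, the observation $x_1$ has density $f$, and $\bar\sigma_1=g(x_1)/f(x_1)$. We split according to the set $\mathcal B=\{f<\varphi/2\}$.

On $\mathcal B$, we have

$$\int_{\mathcal B}f\le2\int\frac{(f-\varphi)^2}\varphi=2\iint(G-1)\,d\mu\,d\mu.$$

By (A.8) and (A.9), $\mathrm P(x_1\in\mathcal B)\le Cq^2$. The Cauchy-Schwarz inequality and the fourth moment of $\sigma_1$ then give

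$$\mathrm E[\|\bar\sigma_1\|^21_{x_1\in\mathcal B}]\le Cp\,\omega^2q.\tag{A.10}$$

Off $\mathcal B$,

$$\int_{\mathcal B^c}\frac{\|g\|^2}f\le2\iint\left(\int\frac{g_\Delta^\dagger g_{\Delta'}}\varphi\right)d\mu\,d\mu.\tag{A.11}$$

The inner integral is a sum of $p-1$ mixed derivatives of $G$, one for each vector $h$ of an orthonormal basis of $v^\perp$. In each, $\Delta$ and $\Delta'$ are rotated separately. The velocity of $\Delta$ is

$$\dot\Delta=av^\dagger+va^\dagger,\qquad a=(\delta_*I-\Delta)h,\qquad\|\dot\Delta\|_F\le\sqrt2\,\omega,$$

and similarly for $\Delta'$.

With respect to $\operatorname{span}(v)\oplus v^\perp$, the velocities are off-diagonal, while $\Delta$ and $\Delta'$ are block diagonal. The first derivatives of $L$ therefore vanish. The mixed derivative of $\operatorname{tr}[(\Delta\Delta')^j]$ is at most $2j^2\omega^2\varepsilon^{2j-2}$ in modulus. So the mixed derivative of $G$ equals

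$$\mathrm E_\zeta\left[e^L\left(\tfrac12\zeta\operatorname{tr}(\dot\Delta\dot\Delta')+O(\omega^2\varepsilon^2)\right)\right].$$

By (A.8), its modulus is at most $C\omega^2(\sqrt V+\varepsilon^2)e^{CV}$. By (A.4) and (A.9), the expectation of (A.11) is thus at most $Cp\,\omega^2q$. Together with (A.2) and (A.10), this proves (A.1). ∎

## Appendix B. Proof of the lower bounds in Property 1 and Theorem 1

Use the prior of Lemma 1. We first show that every data-dependent orthogonal projector $\Pi$ of rank $r\ge p/2$ satisfies

$$\mathrm P(\|\Pi v\|\le\alpha)\le6\alpha\left(1+\sqrt{\mathcal I}/p\right).\tag{B.1}$$

Fix the data, and put $U(v)=\|\Pi v\|^2$ and $\psi=\sqrt{U+\alpha^2}$. On the sphere, $\|\nabla U\|^2=4U(1-U)$, and the Laplacian is $\nabla^2U=2r-2pU$. Consequently $\|\nabla\psi\|\le1$ and

$$\nabla^2\psi=\frac{r-pU}\psi-\frac{U(1-U)}{\psi^3}\ge\frac{r-1}\psi+\frac{\alpha^2}{\psi^3}-p\ge\frac r{3\alpha}1_{U\le\alpha^2}-p.$$

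Integration by parts gives $\mathrm E\nabla^2\psi=-\mathrm E[\nabla\psi^\dagger\nabla\log F_v]\le\sqrt{\mathcal I}$. This proves (B.1).

Every eigenvalue is at distance at least $\omega/2$ from the largest or from the smallest one. Choose $\delta_*$ among these two so that at least $p/2$ eigenvalues are that far from it.

Given an estimator $\hat\Delta$, which we may take symmetric, let $\Pi_\pm$ project onto the $\lceil p/2\rceil$ eigenvectors of $\pm\hat\Delta$ whose eigenvalues are farthest from $\delta_*$. Suppose that $\|\pm\hat\Delta-\Delta\|\le\tau\le\omega/4$ for one of the signs. By Weyl's inequality, the selected eigenvalues are at distance at least $\omega/4$ from $\delta_*$. Since $\|(\pm\hat\Delta-\delta_*I)v\|\le\tau$, it follows that $\|\Pi_\pm v\|\le4\tau/\omega$.

Apply (B.1) to both signs and use Lemma 1:

$$\mathrm P(\ell\le\tau)\le\frac{48\tau}\omega\left(1+\frac{\sqrt{\mathcal I}}p\right)\le48c_0+C\sqrt\theta.$$

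This is at most $1/4$ for small $c_0$ and $\theta$. The probability is an average over matrices with spectrum $\delta$, so the bound holds for one of them. The argument covers both labeled and unlabeled data. ∎

## Appendix C. Proof of the upper bound in Theorem 1

Let $k$ attain the minimum in (2). Put $s=\min\{1,S_k\}$ and $\eta=\sqrt{p/m}$. By enlarging the constant in $N\ge Cn(\delta,\tau)$, we can make $\eta/(\tau\sqrt s)$ and $kp/(ms_k^2)$ as small as required. Note that $\tau\le\varepsilon<1$.

### C.1. Rank-one statistics

With probability $0.99$, the true matrix is feasible in step 3. Work on this event, call the output $\Delta'$, and put $\varepsilon'=\|\Delta'\|$. For $A,B\in\mathcal A$,

$$|\kappa_\Delta(A,B)-\kappa_{\Delta'}(A,B)|\le C\eta\,w(A)w(B),\qquad w(A)=1+|\langle A,\Delta\rangle|+|\langle A,\Delta'\rangle|.\tag{C.1}$$

We have $w(uu^\dagger)\le3$. The supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on a $1/4$-net. So (C.1) extends, in either argument, to all matrices $uu^\dagger$ with $\|u\|=1$. Taking $A=B=uu^\dagger$ gives

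$$\sup_{\|u\|=1}\left|(u^\dagger\Delta u)^2-(u^\dagger\Delta'u)^2\right|\le C\eta.$$

Two quadratic forms satisfy $\sup|P_1|\sup|P_2|\le C\sup|P_1P_2|$ on the sphere, with an absolute constant. To see this, restrict to a plane containing both maximizers and use compactness in the space of binary quadratic forms.

Hence $\|\Delta-\Delta'\|\,\|\Delta+\Delta'\|\le C\eta$. One of the two factors is at least $\varepsilon$, so

$$\ell(\Delta',\Delta)\le C\eta/\varepsilon,\qquad\varepsilon'^2\le\varepsilon^2+C\eta.\tag{C.2}$$

Fix a small constant $c_3$. If $\varepsilon\ge c_3\sqrt s$, then (C.2) already gives $\ell\le\tau$. Assume from now on that $\varepsilon<c_3\sqrt s$.

### C.2. A useful matrix is kept

Let $a=\mathrm E|\xi|\le1$. We find a list containing a matrix $A_0$ with

$$\rho_0:=|\langle A_0,\Delta\rangle|\ge a\sqrt s/4.$$

*Case $k=0$.* The matrix $I/\sqrt p$ has $\rho_0=\sqrt{S_0}$ and is always kept.

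*Case $1\le k<p$, or $k=p$ and $S_p\le1$.* The normalized rank-$k$ truncation of $\Delta$ has inner product $\sqrt{S_k}$ with $\Delta$. Its nearest point in $\mathcal L_k$ differs from it by a matrix of rank at most $2k$ and Frobenius norm at most $1/4$. Thus

$$\rho_0\ge\sqrt{S_k}-\tfrac14\sqrt{2S_k}\ge\tfrac12\sqrt{S_k}.$$

*Case $k=p$ and $S_p>1$.* The list $\mathcal L_*$ contains the normalization of

$$H=\frac1r\sum_{i\le r}\operatorname{sgn}(\xi_i)(x_ix_i^\dagger-I).$$

Here $\mathrm EH=a\Delta$, $\mathrm E\|H-a\Delta\|_F^2\le Cp^2/r$, and $\operatorname{Var}\langle H,\Delta\rangle\le CS_p^2/r$. The integer $r$ exceeds a large multiple of $\max\{1,p^2/S_p^2\}$. With probability $0.98$, therefore, $\langle H,\Delta\rangle\ge aS_p/2$ and $\|H\|_F\le2S_p$. This gives $\rho_0\ge a/4$.

In the last two cases, the list is small enough to enter step 2, and its error factor $\gamma=C_*\sqrt{b/m}$ satisfies $\gamma\le\min\{1,\rho_0^2\}/20$. For $\mathcal L_k$ this follows from the smallness of $kp/(ms_k^2)$. For $\mathcal L_*$ it follows from the choice of $c_1$. Also $\varepsilon\le\rho_0/10$ if $c_3$ is small.

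Let $A$ be the kept matrix and $\rho=|\langle A,\Delta\rangle|$. By (4) and (5), with probability $0.99$,

$$\rho^2+2\varepsilon^2+2\gamma(1+\rho^2)\ge\rho_0^2-2\varepsilon^2-2\gamma(1+\rho_0^2).$$

In all three cases we conclude that $\rho\ge\rho_0/2\ge a\sqrt s/8$.

### C.3. The kept matrix determines $\Delta$

Our choices make $\eta$ an arbitrarily small multiple of $\min\{1,\rho^2\}$. By (C.2) and the choice of $c_3$, we have $\varepsilon,\varepsilon'\le\rho/20$.

Both $\kappa$ and $\ell$ ignore signs. We may thus assume that $\rho=\langle A,\Delta\rangle$ and $\rho'=\langle A,\Delta'\rangle\ge0$. Let $d=\|\Delta-\Delta'\|\le\rho/10$. The pair $(A,A)$ in (C.1) gives

$$|\rho^2-\rho'^2|\le C\eta(1+\rho+\rho')^2+2(\varepsilon+\varepsilon')d.$$

This implies first that $\rho'\le2\rho$, and then that

$$|\rho-\rho'|\le C\eta(1+\rho)^2/\rho+d/5.$$

The pairs $(A,uu^\dagger)$, together with $\|\Delta A\Delta-\Delta'A\Delta'\|\le(\varepsilon+\varepsilon')d$, give

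$$\|\rho\Delta-\rho'\Delta'\|\le C\eta(1+\rho)+\rho d/5.$$

Since $\varepsilon'\le\min\{1,\rho/20\}$,

$$\rho d\le\|\rho\Delta-\rho'\Delta'\|+|\rho-\rho'|\varepsilon'\le C\eta(1+\rho)+\rho d/4.$$

Therefore $d\le C\eta(1+1/\rho)\le C\eta/\sqrt s\le\tau$. The events used have total failure probability at most $0.04$. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

### D.1. The optimal methods

Here $\varepsilon/2\le\omega\le2\varepsilon$. For the lower bounds, use (B.1) with $\Pi=I-\hat v\hat v^\dagger$, and Lemma 1 with $\delta_*=\delta_1$ and $\tau=\alpha\varepsilon$. The success probability is at most $6\alpha+C\sqrt\theta$.

For the upper bounds, estimate $\pm\Delta$ within $\tau=\alpha\varepsilon/8$. This changes (2) by a factor of at most $64$. The eigenvalue of largest modulus of the estimate, correctly signed, is at distance at least $3\varepsilon/8$ from $\delta_2,\dots,\delta_p$. Its eigenvector therefore makes an angle with $v$ whose sine is at most $\alpha/3$.

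### D.2. Upper bound for the L1 minimizer

As in [1], the population criterion on the sphere is

$$D(w)=\sqrt{2/\pi}\,M(w^\dagger\Delta w),\qquad M(t)=\mathrm E\sqrt{1+\xi t}.$$

We have $M'(0)=0$, and $-M''\asymp1$ on $[-\varepsilon,\varepsilon]$. The identity

$$1-M(t)=\frac{t^2}2\,\mathrm E\frac{\xi^2}{(1+\sqrt{1+\xi t})^2}$$

gives $M(\delta_j)-M(\delta_1)\ge\varepsilon^2/24$ for $j\ge2$. By concavity, $D(w)-D(v)\ge c\varepsilon^2\|w-v\|^2$ for unit $w$ with $w^\dagger v\ge0$.

Put $\eta=\sqrt{p/N}$ and $Z=\hat D-D$, extended homogeneously to $\mathbb R^p$. Symmetrization and contraction give

$$\mathrm E\sup_{\|w-v\|\le t}|Z(w)-Z(v)|\le4t\eta.$$

Choose the sign of $\hat w$ so that $\hat w^\dagger v\ge0$. By Markov's inequality, $t<\|\hat w-v\|\le2t$ has probability at most $C\eta/(\varepsilon^2t)$. Summing over $t=2^j\alpha$, $j\ge0$, bounds the failure probability by $C\eta/(\varepsilon^2\alpha)$, as required.

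### D.3. Lower bound for the L1 minimizer

Fix a large constant $C_3$. If $N<C_3p$, the labeled lower bound of D.1 applies, provided $c_0$ is small. Assume that $N\ge C_3p$.

Write $x=yv+z$ with $z\perp v$, and put $\beta=4\alpha$. For $h\perp v$ with $\|h\|\le\beta$, define

$$b=\frac1N\sum_i\operatorname{sgn}(y_i)z_i,\qquad r_h(x)=|y+h^\dagger z|-|y|-\operatorname{sgn}(y)h^\dagger z.$$

Then $Z(v+h)-Z(v)=h^\dagger b+R(h)$, where $R(h)$ is the centered sample mean of $r_h$.

The difference $r_h-r_{h'}$ is at most $2|(h-h')^\dagger z|$ in modulus. It vanishes unless $|y|\le\max\{|h^\dagger z|,|h'^\dagger z|\}$. Given $\xi$ and $z$, the variable $y$ has a bounded density. Hence

$$\mathrm E|r_h-r_{h'}|^j\le\beta\,j!\,(C\|h-h'\|)^j\qquad(j\ge2).$$

Chain along $2^{-l}\beta$-nets of the ball, whose log-cardinalities are at most $Cpl$. Bernstein's inequality yields

$$\mathrm E\sup_h|R(h)|\le C\sum_{l\ge1}2^{-l}\beta\left(\sqrt{\frac{\beta pl}N}+\frac{pl}N\right)\le C\beta\eta(\sqrt\beta+\eta).$$

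Let $w_h=(v+h)/\|v+h\|$. Since $|M'|\le C\varepsilon$, we have $|D(w_h)-D(v)|\le C\varepsilon^2\beta^2$. Also $\mathrm E\|b\|\le\eta$ and $\mathrm E|Z(v)|\le\eta$. It follows that

$$T:=\sup_h|\hat D(w_h)-\hat D(v)-h^\dagger b|\quad\text{satisfies}\quad\mathrm ET\le C\beta\eta\left(\sqrt\beta+\eta+\frac{\varepsilon^2\beta}\eta\right).$$

Given the labels and the $y_i$, the vector $b$ is centered Gaussian on $v^\perp$, with covariance at least $I/(10N)$. So $\|b\|\ge c\eta$ with probability at least $0.9$.

A successful minimizer has the form $\pm w_h$ with $\|h\|\le\beta/2$. Comparing it with $w_{h'}$ for $h'=-\beta b/\|b\|$ forces $\beta\|b\|\le4T$. By Markov's inequality, the success probability is at most

$$0.1+C\left(\sqrt\alpha+C_3^{-1/2}+\alpha\varepsilon^2\sqrt{N/p}\right).$$

This is at most $1/4$ when $N\le cp/(\alpha^2\varepsilon^4)$. ∎

### D.4. The joint minimizer

Let $J(W)=\sum_iD(w_i)$ and $W_0=[v_1\cdots v_p]$. Strict concavity of $M$ gives $J(W)\ge J(W_0)$, with equality only for signed permutations of the columns. The uniform law of large numbers then gives consistency.

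Use the chart $W=W_0e^\Theta$, with $\Theta$ skew-symmetric. Since $w_i^\dagger\Delta w_i=\delta_i+\sum_j\Theta_{ji}^2(\delta_j-\delta_i)+O(\|\Theta\|_F^3)$,

$$J(W)-J(W_0)=\sqrt{\frac2\pi}\sum_{i<j}\Theta_{ji}^2\,(M'(\delta_i)-M'(\delta_j))(\delta_j-\delta_i)+o(\|\Theta\|_F^2).$$

The Hessian is therefore diagonal, with entries of order $(\delta_i-\delta_j)^2$.

The loss $\sum_i|w_i^\dagger x|$ is locally Lipschitz in $\Theta$, with a square-integrable constant, and it is differentiable at zero almost surely. With $y_i=v_i^\dagger x$, its derivative in $\Theta_{ji}$ is $\operatorname{sgn}(y_i)y_j-\operatorname{sgn}(y_j)y_i$. This has mean zero and variance $\mathrm E(|y_i|-|y_j|)^2\asymp1$.

Under these conditions a consistent M-estimator is asymptotically normal, with covariance equal to that of the gradient multiplied on both sides by the inverse Hessian [20, Theorem 5.23]. Since $v_j^\dagger\hat w_i=\hat\Theta_{ji}+O(\|\hat\Theta\|_F^2)$, the proposition follows. ∎
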